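# The Convex Sets over Which Lower Semicontinuity Implies Strong Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear variational inequality over a polyhedral set, lower semicontinuity of the solution map is known to imply strong regularity. All the closed convex sets in $\mathbb R^n$ for which this implication holds, for every matrix and at every solution, are determined. They are the sets with countably many exposed faces whose directions obey a closedness condition. Such a set can have accumulating faces, but it is polyhedral if it is a cone or is semialgebraic. For symmetric matrices more is true. Lower semicontinuity around a solution with zero normal vector then gives local uniqueness over every closed convex set, and at the vertex of every closed convex cone it gives strong regularity.

## 1. Introduction

Given an $n\times n$ matrix $A$ and a nonempty, closed, convex set $C\subset\mathbb R^n$, let $L(q)$ be the set of solutions $x$ of the variational inequality
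$$q+Ax+N_C(x)\ni0. \tag{1}$$
Fix $x_0\in L(q_0)$, with normal vector $v_0=-q_0-Ax_0$. Three properties will be compared.

The map $L$ is *lower semicontinuous around* $(q_0,x_0)$ if, for every $(q,x)\in\operatorname{gph}L$ near that pair and every sequence $q_k\to q$, there are $x_k\to x$ with $x_k\in L(q_k)$ for large $k$. It has the *Aubin property* there if $\operatorname{dist}(x,L(q'))\le\kappa\|q-q'\|$ for some $\kappa$, all nearby $(q,x)\in\operatorname{gph}L$ and all nearby $q'$. Problem (1) is *strongly regular* [12] if $L$ is locally single-valued and Lipschitz continuous.

Dontchev and Rockafellar [4, Theorem 1] proved that the three properties coincide when $C$ is polyhedral. Later work has concentrated on the last two. Ioffe [7] gave an elementary treatment of the polyhedral case. Ma and Sun [9] proved the two properties equivalent for all $C^2$-cone reducible sets, and showed that they can differ for other convex sets.

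We are concerned with the first property, from which the theorem extracts a Lipschitz estimate although no rate has been assumed. For which convex sets is this possible? We know of no earlier treatment of the question. The answer is a class strictly larger than that of the locally polyhedral sets.

Throughout, a *face* means a nonempty exposed face, $C$ itself included. For a face $F$, let $T_F$ be the subspace parallel to its affine hull and $N_F$ the normal cone to $C$ at its relative interior points. Put $\sigma_F=F+N_F$. The face is *perfect* [15] if $\dim F+\dim N_F=n$, and we then call $\sigma_F$ a *cell*. For $u\in\mathbb R^n$, let $\mathcal T(u)$ consist of all limits of subspaces $T_{F_k}$ with $F_k$ perfect and $\operatorname{dist}(u,\sigma_{F_k})\to0$.

**Definition 1.** *The set $C$ is* nearly polyhedral *if:*

(A) *it has at most countably many faces;*

(B) *for every $u$ and every $T\in\mathcal T(u)$, each neighborhood of $u$ meets a cell $\sigma_F$ with $T_F=T$.*

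Our main result is that lower semicontinuity implies strong regularity, for all $A$ and all $(q_0,x_0)$, if and only if $C$ is nearly polyhedral. When the implication fails, it fails for a monotone matrix, that is, one with $\langle x,Ax\rangle\ge0$ for all $x$.

For a cone $C$, (1) is a linear complementarity problem. Mangasarian and Shiau [10] showed for the orthant that unique solvability for all $q$ entails Lipschitz continuity. For the semidefinite cone this is false, as one sees by comparing the results on Lyapunov transformations in [2] and [6]. We show that it is false for every nonpolyhedral closed convex cone.

Sufficiency is proved in Section 2, together with a determinantal test for strong regularity, and necessity in Section 3. Section 4 treats cones. Section 5 shows that when $A$ is symmetric and $v_0=0$, lower semicontinuity still forces local uniqueness, with no assumption on the faces of $C$.

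## 2. Strong Regularity over Nearly Polyhedral Sets

We may assume $n\ge2$. Let $\Pi$ be the projection onto $C$, let $G=\operatorname{gph}N_C$, and consider Robinson's normal map [13],
$$h(u)=A\Pi(u)+u-\Pi(u).$$
Every $u$ is uniquely $x+v$ with $(x,v)\in G$, and then $h(u)=Ax+v$. The map $u\mapsto(-h(u),\Pi(u))$ is bi-Lipschitz from $\mathbb R^n$ onto $\operatorname{gph}L$. With $u_0=x_0+v_0$, this and invariance of domain give the following dictionary.

- $L$ is lower semicontinuous around $(q_0,x_0)$ exactly when $h$ is open near $u_0$.
- $L$ is locally single-valued and continuous exactly when $h$ is injective near $u_0$.
- Problem (1) is strongly regular exactly when $h$ is bi-Lipschitz near $u_0$.

If $x\in C$ and $v^*\in\operatorname{ri}N_C(x)$, the face $F$ exposed by $v^*$ satisfies
$$x\in F,\qquad N_F=N_C(x). \tag{2}$$
Indeed, for $y\in F$ the function $\langle\cdot,y-x\rangle$ is nonpositive on $N_C(x)$ and zero at $v^*$, so it vanishes on $N_C(x)$. Every face arises in this way, from any of its relative interior points.

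The closed convex sets $\sigma_F$ therefore cover $\mathbb R^n$. Under (A), almost every point is interior to a cell. There $\Pi'$ is the orthogonal projector $P_T$ onto $T=T_F$, and $h'$ equals
$$M_T=AP_T+I-P_T .$$
Note that $\det M_T=\det A_T$, where $A_T=P_TA|_T$ and $\det A_{\{0\}}=1$.

We use freely two standard facts. Almost every value of a Lipschitz map between open subsets of $\mathbb R^n$ has only preimages at which the derivative exists and is nonsingular, and the degree at such a value is the sum of the signs of the Jacobians. For an open map, a bound on the number of preimages of almost every value holds for every value. We also need three deeper results.

**(R1)** (Martio and Väisälä [11].) Consider the Lipschitz maps $g$ from a domain in $\mathbb R^n$ to $\mathbb R^n$ such that, almost everywhere, $\|g'\|\le\kappa$, $\|(g')^{-1}\|\le\kappa$, and $\det g'$ has a prescribed sign. These maps are open and discrete, the latter meaning that all points of a fiber are isolated. The class is closed under locally uniform limits. Where such a map is locally injective, its inverse is locally $\kappa$-Lipschitz.

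**(R2)** (Černavskiĭ [3], Väisälä [16].) The local index of a continuous, open, discrete map from a domain in $\mathbb R^n$ to $\mathbb R^n$ has the same sign at all points.

**(R3)** (Ma and Sun [9, Theorem 3.4].) Let $K$ be closed and convex and let $y_0\in K$. If $y\mapsto A(y-\Pi_Ky)+\Pi_Ky$ is open and discrete around $y_0$, then its index at $y_0$ is $\pm1$.

**Theorem 1.** *For a nearly polyhedral set $C$, the following are equivalent:*

(i) *$L$ is lower semicontinuous around $(q_0,x_0)$;*

(ii) *$L$ has the Aubin property at $(q_0,x_0)$;*

(iii) *(1) is strongly regular at $(q_0,x_0)$;*

(iv) *the numbers $\det A_T$ for $T\in\mathcal T(u_0)$ all have the same nonzero sign.*

**Proof.** The implications (iii) ⇒ (ii) ⇒ (i) are immediate.

*(i) ⇒ (iv).* Since $h$ is open near $u_0$, the matrix $M_{T_F}$ is nonsingular for every cell that comes close enough to $u_0$. By (B), $M_T$ is nonsingular for all $T\in\mathcal T(u_0)$. Compactness then gives a constant $\kappa$ and an open ball $U_0$ around $u_0$ such that
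$$\|M_{T_F}\|\le\kappa,\quad\|M_{T_F}^{-1}\|\le\kappa\qquad\text{for all cells meeting }U_0. \tag{3}$$
It remains to show that the sign of $\det h'$ is constant on $U_0$.

Let $Z$ consist of the points of $U_0$ having no neighborhood on which this sign is almost everywhere constant. Suppose $Z\ne\emptyset$. The set $Z$ is relatively closed and is covered by the boundaries of the countably many sets $\sigma_F$. By Baire's theorem there are a point $u\in Z$ and a face $F$ such that, near $u$, $Z$ lies in the boundary of $\sigma=\sigma_F$.

A convex set of dimension at most $n-2$ does not separate a ball, so $\dim\sigma\ge n-1$. Let $\Sigma$ be the boundary of $\sigma$ if $\dim\sigma=n$, and its affine hull otherwise. Then $\Sigma$ divides a suitable small neighborhood $U$ of $u$ into two domains, on each of which the sign is constant. The two signs are opposite because $u\in Z$. Hence $\Sigma\cap U\subset Z\cap U\subset\sigma$.

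We claim that $h$ agrees on $\sigma$ with a nonsingular affine map. For a cell this follows from (3). If $\dim\sigma=n-1$, take an $(n-1)$-dimensional cube in $\sigma\cap U$ whose edge directions $e_i$ form orthonormal bases of $T_F$ and $\operatorname{span}N_F$. Thicken it to a slab of height $\varepsilon$.

Integrating along $e_i$ shows that the mean of $\langle\Pi'e_i,e_i\rangle$ over the slab is $1-O(\varepsilon)$ for $e_i\in T_F$, and $O(\varepsilon)$ for the other $e_i$. These functions take values in $[0,1]$, so all the estimates hold simultaneously at some interior point of a cell. Letting $\varepsilon\to0$, we obtain a subspace $T$ with
$$T_F\subset T,\qquad N_F\perp T,\qquad \|M_T^{-1}\|\le\kappa .$$
On $\sigma$, the map $h$ differs from $M_T$ by a constant. This proves the claim.

By (R1), $h$ is discrete on both sides of $\Sigma$, so its fibers in $U$ are countable. Choose a small ball $D$ around $u$ with $h(u)\notin h(\partial D)$, and let $D_+$ and $D_-$ be its parts on the two sides of $\Sigma$. The affine image of $\Sigma$ divides a small neighborhood $V$ of $h(u)$ into two domains. On each of them $\deg(h,D_\pm,\cdot)$ is constant, and its absolute value is almost everywhere the number of preimages in $D_\pm$.

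Since $h$ is open, the number of preimages in $D$ is therefore bounded on all of $V$. Thus $h$ is open and discrete near $u$. By (R2) its Jacobian cannot take both signs there, a contradiction. Hence $Z=\emptyset$, and (iv) follows.

*(iv) ⇒ (iii).* By compactness, (3) holds with a constant sign of the determinant on some ball $U_0$ of radius $\rho$. For $0<s\le1$ and $\|y-v_0\|<\rho/2$ put
$$h_s(y)=\frac{h(x_0+sy)-Ax_0}{s}.$$
Write $x_0+sy=x+sv$ with $(x,v)\in G$. Since $\Pi$ and $I-\Pi$ are nonexpansive, both $\|x-x_0\|$ and $\|v-v_0\|$ are at most $\|y-v_0\|$. A cell containing $x+sv$ also contains $x+v$, which lies in $U_0$. All the maps $h_s$ therefore belong to one class in (R1).

As $s\downarrow0$, the quotient $(\Pi(x_0+sy)-x_0)/s$ converges locally uniformly to the projection of $y$ onto the tangent cone at $x_0$. Hence $h_s\to h_0$, where
$$h_0(y)=A(y-\Pi_Ky)+\Pi_Ky,\qquad K=N_C(x_0)\ni v_0 .$$
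By (R1) and (R3), $h_0$ has index $\pm1$ at $v_0$. For small $s$, the degree of $h_s$ on a small ball around $v_0$ is then $\pm1$ at all values near $h_s(v_0)=v_0$. Because $h_s$ is open and its Jacobian has one sign, it is injective near $v_0$.

Call $s\in(0,1]$ *good* if $h_s$ is injective near $v_0$, or equivalently if $(x,v)\mapsto Ax+sv$ is injective on $G$ near $(x_0,v_0)$. Let $s$ be good, and let $(\Delta x,\Delta v)$ be a difference of two nearby points of $G$. Monotonicity of $N_C$ and (R1) give
$$s\|\Delta v\|\le\|\Delta x+s\Delta v\|\le\kappa\|A\Delta x+s\Delta v\|. \tag{4}$$
For $s\le s'\le s+s/(2\kappa)$ it follows that
$$\|A\Delta x+s'\Delta v\|\ge\frac1{2\kappa}\|\Delta x+s\Delta v\|,$$
so $s'$ is good if $s'\le1$. Finitely many such steps reach $s=1$, where (4) says that $h$ is bi-Lipschitz near $u_0$. □

**Remark 1.** Let $\phi(t)=0$ for $t\le0$ and $\phi(t)=2t-1$ for $t\ge1$. In between, let $\phi$ interpolate $t^2$ linearly at the points $1/k$. The set $C=\operatorname{epi}\phi$ is nearly polyhedral. Its cells accumulate only along the ray $\{0\}\times(-\infty,0]$, where the directions of the sides tend to the horizontal axis. That axis is the direction of the face $(-\infty,0]\times\{0\}$, whose cell contains the ray. If instead $\phi(t)=-t$ for $t\le0$, then (B) fails.

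The first of these sets is not $C^2$-cone reducible, since its tangent cone at $0$ is a half-plane while corners accumulate at $0$.

**Remark 2.** Condition (iv) extends Robinson's coherent orientation [13]. It cannot be replaced by the critical face condition of [4], because the critical cone does not record accumulating faces. In the first set of Remark 1, take $A=-I$, $x_0=0$ and $v_0=(0,-1)$. The critical cone is the horizontal axis, and the critical face condition holds. Yet $\mathcal T(u_0)$ contains both this axis and $\{0\}$, with determinants $-1$ and $1$.

**Corollary 1.** *Let $C$ be nearly polyhedral and $f$ continuously differentiable. The solution map of $z+f(x)+N_C(x)\ni0$ has the Aubin property at a point of its graph if and only if it is locally single-valued and Lipschitz continuous there.*

**Proof.** Both properties pass to and from the linearization by [4, Propositions 1 and 2], whose proofs do not use polyhedrality. Apply Theorem 1. □

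## 3. The Converse

Call $(d,w)$ a *limiting chord* at $u=x+v$ if
$$(d,w)=\lim_k\,(x_k'-x_k,\;v_k'-v_k)/s_k$$
for some $s_k>0$ and points $(x_k,v_k)$ and $(x_k',v_k')$ of $G$ tending to $(x,v)$. We shall test $C$ against the following hypothesis.

$(H_u)$ *For every monotone $A$, if $h$ is injective near $u$, then it is bi-Lipschitz near $u$.*

**Chord Lemma.** *Assume $(H_u)$, and let $(d,w)$ be a limiting chord at $u$ with $d\ne0$ and $d\perp w$. Then every neighborhood of $u$ meets a set $\sigma_F$ such that $d\in T_F$ and $w\in\operatorname{span}N_F$.*

**Proof.** Scale so that $\|d\|=1$, and take
$$A=I-dd^\top+dw^\top-wd^\top .$$
Then $Ad+w=0$ and $\langle y,Ay\rangle=\|y\|^2-\langle d,y\rangle^2$. The first identity shows that $h$ is not bi-Lipschitz near $u$. The second shows that $A$ is monotone. By $(H_u)$, every neighborhood of $u$ contains distinct points $x+v$ and $x'+v'$ with
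$$A(x'-x)+(v'-v)=0.$$
Monotonicity of $N_C$ gives $\langle x'-x,A(x'-x)\rangle\le0$. Hence $(x'-x,v'-v)=\lambda(d,w)$ with $\lambda\ne0$.

The nonpositive numbers $\langle v,x'-x\rangle$ and $\langle v',x-x'\rangle$ have sum $-\lambda^2\langle d,w\rangle=0$, so both vanish. Thus $v$ and $v'$ are normal to $C$ at the midpoint of $[x,x']$. The face $F$ that (2) attaches to this midpoint contains $x$ and $x'$, and $N_F$ contains $v$ and $v'$. □

To produce limiting chords we use tangent hyperplanes. Let $D$ be a closed convex set and $E$ the subspace parallel to its affine hull. A relative boundary point is *smooth* if it has just one outer unit normal in $E$. Let $\mathcal N_D(x)$ be the set of limits of these normals at smooth points tending to $x$, and let $\mathcal N_D=\bigcup_x\mathcal N_D(x)$. By [14, Theorems 25.6 and 18.8],
$$N_D(x)=E^\perp+\operatorname{cone}\mathcal N_D(x), \tag{5}$$
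where cone denotes the convex cone generated, and $D$ is cut out of its affine hull by the supporting half-spaces with normals in $\mathcal N_D$.

**Tangent Lemma.** *Let $\nu\in\mathcal N_D(x)$ and $T=E\cap\nu^\perp$. Every element of $T\times T^\perp$ is a limiting chord for $D$ at $u=x$.*

**Proof.** Let $d\in T$ and $w=w_0-\lambda\nu$ with $w_0\in E^\perp$. Limiting chords are preserved by a change of sign, so we may take $\lambda\ge0$. Choose smooth points $x_k\to x$ with normals $\nu_k\to\nu$.

The projection of $d$ onto $E\cap\nu_k^\perp$ is tangent to $D$ at $x_k$. Hence there are $s_k\downarrow0$ and $x_k'\in D$ with $(x_k'-x_k)/s_k\to d$. Now use the points $(x_k,s_k\lambda\nu_k)$ and $(x_k',s_kw_0)$ of $\operatorname{gph}N_D$. □

**Proposition 1.** *Condition (A) holds if $(H_u)$ holds for all $u\in C$. For a cone, $(H_0)$ suffices.*

**Proof.** Let $E$ be parallel to $\operatorname{aff}C$. We may assume $m=\dim E\ge2$. Take $\nu\in\mathcal N_C$ and a unit vector $d\in E\cap\nu^\perp$. By the Tangent Lemma, $(d,\nu)$ is a limiting chord at some point of $C$. For a cone, scaling makes it a limiting chord at $0$.

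The Chord Lemma gives a face $F$ with $d\in T_F$ and $\nu\in\operatorname{span}N_F$. The latter condition excludes $F=C$. So every unit vector in $E\cap\nu^\perp$ is the direction of a segment in the relative boundary of $C$.

By the theorem of Ewald, Larman and Rogers [5], the directions of the segments in the boundary of a convex body in $\mathbb R^m$ form a set of σ-finite $(m-2)$-dimensional Hausdorff measure. Intersecting with large balls extends this to unbounded sets. Distinct great spheres, cut out by the hyperplanes $\nu^\perp$, have positive measure and meet in null sets. Hence $\mathcal N_C$ is countable.

By (5), each set $\operatorname{ri}N_C(x)$ contains a finite, possibly empty, sum of elements of $\mathcal N_C$. By (2), these countably many sums expose all the faces. □

**Proposition 2.** *Assume (A) and $(H_u)$. Let $T\ne\{0\}$ be a subspace such that all elements of $T\times T^\perp$ are limiting chords at $u$. Then every neighborhood of $u$ meets a cell $\sigma_F$ with $T_F=T$.*

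**Proof.** Fix the neighborhood. By the Chord Lemma, $T\times T^\perp$ is covered by $\{0\}\times T^\perp$ together with the subspaces $T_F\times\operatorname{span}N_F$ for which $\sigma_F$ meets that neighborhood.

A finite-dimensional real vector space is not a countable union of proper subspaces. So one of these faces has $T\subset T_F$ and $T^\perp\subset\operatorname{span}N_F$. Because $T_F\perp N_F$, both inclusions are equalities, and $F$ is perfect. □

**Theorem 2.** *For a nonempty, closed, convex set $C\subset\mathbb R^n$, the following are equivalent:*

(i) *$C$ is nearly polyhedral;*

(ii) *for every $A$ and every $(q_0,x_0)\in\operatorname{gph}L$, lower semicontinuity around $(q_0,x_0)$ implies strong regularity there;*

(iii) *for every monotone $A$, the map $L$ has the Aubin property wherever it is locally single-valued and continuous.*

**Proof.** Theorem 1 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is immediate. A locally single-valued map with the Aubin property is locally Lipschitz continuous, so (iii) gives $(H_u)$ for every $u$. Proposition 1 then gives (A).

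Let $T\in\mathcal T(u)$ be the limit of $T_{F_k}$. Every element of $T_{F_k}\times T_{F_k}^\perp$ is a limiting chord at each interior point of $\sigma_{F_k}$. By a diagonal argument, every element of $T\times T^\perp$ is one at $u$. If $T\ne\{0\}$, Proposition 2 supplies the cells required in (B). If $T=\{0\}$, then $T_{F_k}=T$ for large $k$. □

**Corollary 2.** *A semialgebraic closed convex set has property (ii) of Theorem 2 if and only if it is polyhedral.*

**Proof.** Under (A), the set of unit normals at smooth points is countable. Being semialgebraic, it is finite, so $C$ is polyhedral. Conversely, polyhedral sets satisfy (A) and (B). □

## 4. Application to Conic Complementarity

For a cone, a test at the vertex alone is decisive.

**Theorem 3.** *For a closed convex cone $C\subset\mathbb R^n$, the following are equivalent:*

(i) *$C$ is polyhedral;*

(ii) *for every $A$, lower semicontinuity of $L$ around $(0,0)$ implies strong regularity there;*

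(iii) *for every monotone $A$ such that $L(q)$ is a singleton for all $q$, the map $L$ is Lipschitz continuous.*

**Proof.** The implication (i) ⇒ (ii) is in [4]. Invariance of domain and positive homogeneity give (ii) ⇒ (iii). They also show that if $h$ is injective near $0$, then it is bijective. Thus (iii) implies $(H_0)$, and (A) follows from Proposition 1.

The limiting chords at $0$ form the closure of $G-G$. For a face $F=C\cap v^\perp$, with $v\in N_C(0)$, we have $\Pi(y+tv)\to\Pi_F(y)$ as $t\to\infty$. This is because $\Pi(y+tv)$ minimizes the penalized function $\frac12\|x-y\|^2-t\langle v,x\rangle$ over $C$. Consequently all differences of points of $\operatorname{gph}N_F$, and all limiting chords for $F$, lie in the closure of $G-G$.

Suppose $\dim F\ge2$ and $\nu\in\mathcal N_F$. By the Tangent Lemma applied to $F$, Proposition 2 applies to $T=T_F\cap\nu^\perp$. Since a face of a cone is the intersection of the cone with its span, we conclude that
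$$F\cap\nu^\perp\text{ is a perfect face of }C\text{ of dimension }\dim F-1. \tag{6}$$

We now prove by induction on dimension that every face $F$ is polyhedral. This is trivial when $\dim F\le2$. Otherwise, since $\mathcal N_F$ is compact for a cone, it suffices to show that each $\nu\in\mathcal N_F$ is isolated.

By (6) and the induction hypothesis, $F'=F\cap\nu^\perp$ is polyhedral. Let $\mu_1,\dots,\mu_r\in T_{F'}$ be its unit facet normals. By (6) again, $F'\cap\mu_j^\perp$ is a perfect face of $C$. Its normal cone therefore contains a vector whose projection onto $T_F$ is $a_j\nu+b_j\mu_j$ with $b_j\ne0$. This vector is nonpositive on $F'$, so $b_j>0$.

Write $x\in F$ as $x'-s\nu$, with $x'\in T_{F'}$ and $s\ge0$. Then $\langle\mu_j,x'\rangle\le(a_j/b_j)s$ for all $j$. Hoffman's error bound yields a constant $c$ such that
$$\operatorname{dist}(x',F')\le cs .$$

An element $\nu'\in\mathcal N_F$ close to $\nu$ is a positive multiple of $\nu+\mu$, where $\mu\in T_{F'}$ and $c\|\mu\|<1$. As $\mu$ is nonpositive on $F'$,
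$$\langle\nu+\mu,x\rangle\le-s+c\|\mu\|s<0\qquad\text{whenever }s>0 .$$
Hence $F\cap\nu'^\perp\subset F'$. The dimensions in (6) then force $\nu'=\nu$. This completes the induction, and the case $F=C$ is (i). □

## 5. Application to Quadratic Programming

Now let $A$ be symmetric, so that (1) describes the stationary points on $C$ of
$$\varphi_q(x)=\tfrac12\langle x,Ax\rangle+\langle q,x\rangle .$$
In this section $C$ is any nonempty closed convex set, and $A$ may be indefinite.

The obstacle to using (R2) and (R3) is that openness of a continuous map does not in general imply discreteness; see Wilson [17]. We compare stationary values instead. The averaging in the next proof is a discrete form of the coarea argument for level sets, as used in [1].

**Mean Value Lemma.** *Suppose $A$ is symmetric, $h$ is open on a bounded open set $O$, and the segment $[q,q']$ misses $-h(\partial O)$. For every $u\in O$ with $h(u)=-q$, there are $u'\in O$ with $h(u')=-q'$ and $\bar x\in\operatorname{conv}\Pi(\overline O)$ such that*
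$$\varphi_{q'}(\Pi u')-\varphi_q(\Pi u)=\langle q'-q,\bar x\rangle .$$

**Proof.** Divide the segment into $m$ equal parts $I_i$, and cover $\overline O$ by $O(m^n)$ closed cubes $Q$ of side $1/m$. For each pair $(Q,i)$, the vectors $a$ such that $-h(Q)$ meets $I_i+a$ form a set of volume $O(m^{-n})$. Averaging over a ball of volume $m^{-1/2}$ centered at $0$, we find $a=a_m\to0$ for which only $O(m^{3/2})$ pairs meet. Write $I_i+a=[q^{i-1},q^i]$.

By openness there is $u^0\in O$ with $h(u^0)=-q^0$, where $u^0\to u$ as $m\to\infty$. Suppose $u^{i-1}\in O$ has been chosen with $h(u^{i-1})=-q^{i-1}$. For large $m$ the set
$$X_i=\{y\in O\mid -h(y)\in I_i+a\}$$
is compact, and $-h$ is an open map from $X_i$ to $I_i+a$.

Consider the points reachable from $u^{i-1}$ by finite chains in $X_i$ whose consecutive members share a cube. They form an open and closed subset of $X_i$. Its image is open and closed in $I_i+a$, hence is all of it. So such a chain ends at a point $u^i$ with $h(u^i)=-q^i$. A shortest chain uses no cube twice.

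If $x+v$ and $\tilde x+\tilde v$ are consecutive members of this chain, then $\|\tilde x-x\|=O(1/m)$ and $q^i+Ax=-v+O(1/m)$. Since $\langle v,\tilde x-x\rangle\le0$,
$$\varphi_{q^i}(\tilde x)-\varphi_{q^i}(x)\ge-O(m^{-2}).$$
The same holds with the two points exchanged. All the chains together have $O(m^{3/2})$ steps. With $x^i=\Pi u^i$, we therefore get
$$\varphi_{q^m}(x^m)-\varphi_{q^0}(x^0)=\Big\langle q'-q,\ \frac1m\sum_{i=1}^m x^{i-1}\Big\rangle+O(m^{-1/2}).$$
It remains to pass to a convergent subsequence. □

**Theorem 4.** *Let $A$ be symmetric and $C$ any nonempty, closed, convex set.*

(a) *If $v_0=0$ and $L$ is lower semicontinuous around $(q_0,x_0)$, then $L$ is locally single-valued and continuous there.*

(b) *$L(q)$ is a singleton for every $q$ if and only if $L$ is locally bounded on $\mathbb R^n$ and lower semicontinuous around every point of its graph.*

**Proof.** By restricting the problem to $\operatorname{aff}C$, we may assume that $C$ has interior points. For (a), let $h$ be open on a ball $U$ centered at $x_0$. This ball meets $\operatorname{int}C$, so $A$ is nonsingular. We first show that
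$$u\in U,\quad x\in C,\quad h(u)=Ax\qquad\Longrightarrow\qquad u=x. \tag{7}$$

Suppose that $x\in\operatorname{int}C$. Write $u=y+v$ with $(y,v)\in G$, and put $d=x-y$, so that $Ad=v$. For $(y',v')\in G$ near $(y,0)$ we have $y'+d\in C$. By the symmetry of $A$,
$$\langle d,\,h(y'+v')-h(y)\rangle=\langle v,y'-y\rangle+\langle v',d\rangle\le0 .$$
Since $y\in U$, openness forces $d=0$, and so $u=x$. The general case of (7) follows by approximating $x$ by interior points and using openness again.

In particular, $x_0$ is the only preimage of $Ax_0$ in $U$. Take a smaller concentric open ball $O$, and an open ball $V\subset-h(O)$ around $q_0$ that misses $-h(\partial O)$. For $q$ near $q_0$, all preimages of $-q$ in $O$ are near $x_0$.

Let $x_1+v_1$ and $x_2+v_2$ be two such preimages. The segment from $q$ to $q'=q+v_1=-Ax_1$ lies in $V$. Apply the Mean Value Lemma starting from $x_2+v_2$. By (7) the endpoint must be $x_1$, so
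$$\varphi_q(x_1)+\langle v_1,x_1\rangle-\varphi_q(x_2)=\langle v_1,\bar x\rangle\le\langle v_1,x_1\rangle .$$
Exchanging the indices, we find that the two stationary values are equal. Their common value $\theta(q)$ is Lipschitz continuous near $q_0$, again by the lemma.

For almost every such $q$, the function $\theta$ is differentiable at $q$, and $\Pi$ is differentiable with $h'$ nonsingular at every preimage $u=x+v$. We have $\Pi'(u)^\top v=0$, because $\langle v,\Pi(\cdot)\rangle$ is maximal at $u$. Differentiating the identity
$$\theta(-h(u))=\tfrac12\langle\Pi u,A\Pi u\rangle-\langle h(u),\Pi u\rangle$$
thus gives $\nabla\theta(q)=x$. The preimage is therefore unique for almost every $q$ near $q_0$, and by openness for all of them. This proves (a).

In (b), local boundedness and lower semicontinuity make $h$ proper and open, hence surjective. The preceding argument, with $U=\mathbb R^n$ and $O$ a sufficiently large ball, makes it injective. The converse follows from invariance of domain. □

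**Corollary 3.** *Let $A$ be symmetric and $C$ any closed convex cone. Put*
$$M=C\cap(-C),\qquad M'=\{x\in C-C\mid Ax\perp M\}.$$
*The following are equivalent:*

(i) *$L$ is lower semicontinuous around $(0,0)$;*

(ii) *$L$ is single-valued and Lipschitz continuous on $\mathbb R^n$;*

(iii) *$A_M$ is nonsingular and $A$ is positive definite on $M'$.*

**Proof.** When $A_M$ is nonsingular, $C$ is the direct sum of $M$ and the pointed cone $K=C\cap M'$, which spans $M'$. Problem (1) then splits into a nonsingular linear equation on $M$ and a variational inequality over $K$. This gives (iii) ⇒ (ii), and (ii) ⇒ (i) is trivial.

Under (i), Theorem 4(a) and homogeneity make every $L(q)$ a singleton. Suppose $d\in M$ and $Ad\perp M$. Then $Ad=v_1-v_2$ with $v_1,v_2\in N_C(0)=N_C(d)$. Both $0$ and $d$ lie in $L(-v_1)$, so $d=0$. Hence $A_M$ is nonsingular, and the problem over $K$ is always uniquely solvable.

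We may assume $K\ne\{0\}$. Choose $c$ positive on $K\setminus\{0\}$, and let $\mu$ be the minimum of $\langle x,Ax\rangle$ over $\{x\in K\mid\langle c,x\rangle=1\}$. A minimizer solves the problem over $K$ for $q=-\mu c$. If $\mu\le0$, so does $0$. Thus $\mu>0$, and each $\varphi_q$ attains its minimum over $K$, necessarily at its unique stationary point. Taking $q=-Ax$ with $x\in\operatorname{ri}K$ gives positive definiteness on $M'$. □

**Remark 3.** Lipschitz continuity cannot be added to Theorem 4(a). Take
$$C=\{x\in\mathbb R^3\mid x_3\ge|x_1|^{3/2}\},\qquad Ax=(x_2,x_1,x_3).$$
The solution is unique and continuous in $q$, with $x_1=-q_2$, $x_3=\max\{-q_3,|q_2|^{3/2}\}$ and
$$x_2=-q_1+\tfrac32(q_3+x_3)\operatorname{sign}(q_2)|q_2|^{1/2}.$$
This is not Lipschitz continuous near $q=0$. Nor can the condition $v_0=0$ be dropped. The linearization of the gradient example in [9, Section 5] has a symmetric matrix and the Aubin property, but is not locally single-valued.

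The closest predecessor of Theorem 4 is (R3). Ma and Sun prove that result by showing that values of the map at interior points of the convex set have a single nearby preimage, and (7) follows their idea. Their theorem allows nonsymmetric matrices but assumes discreteness. Lee and Pham [8] derived finiteness of the solution sets from lower semicontinuity when the data are semialgebraic. Theorem 4 needs neither discreteness nor semialgebraicity, but it does use symmetry. Whether part (a) holds for nonsymmetric matrices over arbitrary closed convex sets is left open.

## References

[1] G. Alberti, S. Bianchini, G. Crippa, Structure of level sets and Sard-type properties of Lipschitz maps, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) **12** (2013), 863–902.

[2] R. Balaji, T. Parthasarathy, D. Sampangi Raman, V. Vetrivel, On the Lipschitz continuity of the solution map in semidefinite linear complementarity problems, Math. Oper. Res. **30** (2005), 462–471.

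[3] A. V. Černavskiĭ, Finite-to-one open mappings of manifolds, Mat. Sb. **65** (1964), 357–369.

[4] A. L. Dontchev, R. T. Rockafellar, Characterizations of strong regularity for variational inequalities over polyhedral convex sets, SIAM J. Optim. **6** (1996), 1087–1105.

[5] G. Ewald, D. G. Larman, C. A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, Mathematika **17** (1970), 1–20.

[6] M. S. Gowda, Y. Song, On semidefinite linear complementarity problems, Math. Programming **88** (2000), 575–587.

[7] A. D. Ioffe, Polyhedrality, complementarity and regularity with application to variational inequalities over polyhedral sets, arXiv:1508.06607.

[8] J. H. Lee, T.-S. Pham, Openness, Hölder metric regularity and Hölder continuity properties of semialgebraic set-valued maps, arXiv:2004.02188.

[9] J. Ma, D. Sun, The Aubin property for generalized equations over $C^2$-cone reducible sets, arXiv:2509.14194, version of August 2026.

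[10] O. L. Mangasarian, T.-H. Shiau, Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems, SIAM J. Control Optim. **25** (1987), 582–595.

[11] O. Martio, J. Väisälä, Elliptic equations and maps of bounded length distortion, Math. Ann. **282** (1988), 423–443.

[12] S. M. Robinson, Strongly regular generalized equations, Math. Oper. Res. **5** (1980), 43–62.

[13] S. M. Robinson, Normal maps induced by linear transformations, Math. Oper. Res. **17** (1992), 691–714.

[14] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[15] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[16] J. Väisälä, Discrete open mappings on manifolds, Ann. Acad. Sci. Fenn. Ser. A I, No. 392 (1966).

[17] D. Wilson, Open mappings on manifolds and a counterexample to the Whyburn conjecture, Duke Math. J. **40** (1973), 705–716.
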